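\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\C}{\mathcal}
\newcommand{\e}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\step}[2]{\par\smallskip\noindent\textit{\underline{Step #1:} #2.}\ }
\allowdisplaybreaks

\title{First-order optimality conditions for boundary control of irreversible viscous damage with maximum-norm costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control, by boundary forces, of a phase-field damage model with gradient viscosity in a Kelvin--Voigt solid with inertia. Irreversibility of damage is imposed exactly. The cost may contain tracking terms in the maximum norm, the controls range over a convex set, and a pointwise lower bound on the phase field may be prescribed. In one and two space dimensions the viscosity tensor may depend on the damage. In three dimensions we take it constant and require more integrable data.

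We prove that every local minimizer satisfies an optimality system with measure data, which is of Fritz John form if the lower bound is attained. Away from the material points at which a maximal deviation or the lower bound is attained, the multipliers satisfy the sign conditions of Mordukhovich (M-) stationarity. For differentiable costs without state constraint there are no such points, and the M-stationary multipliers characterize Bouligand stationarity. A one-dimensional example shows that strong stationarity can fail.
\end{abstract}

\noindent{\it AMS Subject classifications:} 35Q74, 49J52, 49K20, 74A45, 74D10, 90C33.\\[1mm]
{\it Keywords:} optimality conditions, irreversible damage, viscoelasticity, maximum norm, M-stationarity.

\section{Introduction}

Phase-field models describe the deterioration of a solid by a scalar field $\chi$ which decreases as micro-defects accumulate \cite{FN}. Two features of damage matter when one tries to steer it by external loads. First, damage does not heal. The resulting constraint $\chi_t\le0$ makes the state a nonsmooth function of the load. Secondly, damage concentrates in thin zones which an integral cost hardly detects, so that it is natural to measure it in the maximum norm.

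The aim of this paper is an optimality system which accounts for both features. Let $\Omega\subset\R^n$, $n\le3$, be a bounded domain with boundary $\Gamma$ and outer normal $\nu$. Let $T>0$, $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. We consider the following problem.

\medskip\noindent\textbf{(CP)} \textit{Minimize $J_0(u,\chi,b)+J_\infty(\chi)$, where $J_0$ is differentiable and}
\[
J_\infty(\chi):=\lambda_Q\|\chi-\chi_Q\|_{C(\ol Q)}+\lambda_T\|\chi(T)-\chi_T\|_{C(\ol\Omega)},
\]
\textit{subject to the state system}
\begin{align}
&u_{tt}-\operatorname{div}\big(\CC(\chi)\e(u)+\DD(\chi)\e(u_t)\big)=\ell&&\text{in }Q,\label{s1}\\
&\chi_t+\zeta-\Delta\chi_t-\Delta\chi+\tfrac12\CC'(\chi)\e(u):\e(u)+f'(\chi)=0&&\text{in }Q,\label{s2}\\
&\chi_t\le0,\qquad\zeta\ge0,\qquad\zeta\chi_t=0&&\text{in }Q,\label{s3}\\
&\big(\CC(\chi)\e(u)+\DD(\chi)\e(u_t)\big)\nu=b,\qquad\nabla(\chi+\chi_t)\cdot\nu=0&&\text{on }\Sigma,\label{s4}\\
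&u(0)=u^0,\qquad u_t(0)=v^0,\qquad\chi(0)=\chi^0&&\text{in }\Omega,\label{s5}
\end{align}
\textit{to the control constraint $b\in\C B_{adm}$ and, optionally, to the state constraint}
\begin{equation}\label{sc}
\chi(T)\ge\chi_{min}\quad\text{on }\ol\Omega.
\end{equation}
Here $u$ is the displacement, $\e(u)$ the linearized strain, $\CC$ the stiffness, $\DD$ the viscosity, $\ell$ a volume force and $b$ the controlled traction. By \eqref{s3}, the bound \eqref{sc} holds at all earlier times as well. It can be used to exclude complete failure.

Farshbaf-Shaker and Heinemann \cite{FH15} introduced this problem, without \eqref{sc}, for $n\le2$ and constant $\DD$. They proved well-posedness and the existence of optimal controls. In \cite{FH16} they obtained first-order conditions after replacing \eqref{s3} by a smooth law $\zeta=\xi(\chi_t)$ and $J_\infty$ by an $L^2$-tracking term. That paper ends with three open problems: exact irreversibility, higher-order or $L^\infty$-costs, and damage-dependent viscosity.

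Our main result, Theorem~\ref{main}, treats the three together for $n\le2$. It also covers $n=3$ if $\DD$ is constant and the data satisfy (A6) below. Every local minimizer has adjoint states $p,q$ and a multiplier $\mu$ for irreversibility such that $q=0$ where $\zeta>0$ and $\mu=0$ where $\chi_t<0$. No constraint qualification is assumed, but the multiplier of the cost may vanish if \eqref{sc} is active.

The theorem also gives sign information. Let $E\subset\ol\Omega$ be the set of points at which a maximum in $J_\infty$ is attained or \eqref{sc} is active. Outside $E\times(0,T)$ we obtain a weak form of the alternative
\[
q\mu=0\qquad\text{or}\qquad q<0\text{ and }\mu<0.
\]
This is M-stationarity, which implies the condition $q\mu\ge0$ of Clarke (C-) stationarity. We do not prove it on $E$. For the cost of \cite{FH16}, and for tracking in $H^1$, the set $E$ is empty when \eqref{sc} is absent.

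There are two difficulties. The sign condition is not preserved under weak limits (Remark~\ref{example}), and the a priori bounds give no compactness of $q$ in time. We therefore do not regularize. We linearize the nonsmooth problem, perturb the linearized damage law, and take for $q$ a Fr\'echet subgradient of the resulting value function. The second difficulty is that the linearization is available only in $H^1$, where $J_\infty$ is not continuous for $n\ge2$. A localized maximum principle (Lemma~\ref{maxpr}) allows us to compare the costs of two perturbed evolutions without differentiating either of them in $C(\ol Q)$. It leads to a reflexive space of perturbations which are regular near $E$, as the cost requires, and merely of class $H^{-1}$ elsewhere, as the sign condition requires.

We now relate this to other work. Time-discrete phase-field fracture control is analysed in \cite{NWW}. Betz \cite{Be19,Be23} proved strong stationarity for viscous evolution inequalities, including damage models, with distributed controls. Those arguments rely on a rich set of control directions, which constrained tractions do not provide. For the elliptic obstacle problem, Wachsmuth \cite{Wa} formulated M-stationarity by means of capacity and derived it under an additional convergence hypothesis on approximate adjoint states. Neitzel and Wachsmuth \cite{NW} treated that problem with state constraints, and Alphonse \cite{Al} recently obtained C-stationarity for its random version. Harder and Wachsmuth \cite{HW} proved M-stationarity for a class of complementarity problems in Lebesgue spaces. We know of no earlier optimality system for \eqref{s1}--\eqref{s5}.

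Several ideas are borrowed. Linearizing before applying a nonsmooth multiplier rule is the finite-dimensional route to M-stationarity \cite{Ye,FK}. Multipliers are obtained as subgradients of a value function in \cite{CL}. The derivation of sign conditions from distributed perturbations goes back to Mignot \cite{Mi}, and their stability under sufficiently strong convergence of the adjoint state underlies \cite{Wa}.

\medskip\noindent\textbf{Plan of the paper.}\\
Section 2 contains the hypotheses, the well-posedness of the state system and a lemma on cones. In Section 3 we linearize the problem, construct the adjoint states and prove the main theorem. Section 4 lists what remains open.

\section{Hypotheses and preparatory results}

The following hypotheses are in force throughout. The values of $\CC$ and $\DD$ are symmetric linear maps on $\R^{n\times n}_{\rm sym}$.

\medskip\noindent\textbf{Assumptions on the state system}
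\begin{itemize}\itemsep0pt
\item[\textbf{(A1)}] $\Omega\subset\R^n$, $n\in\{1,2,3\}$, is a bounded $C^2$-domain.
\item[\textbf{(A2)}] $\CC$ is of class $C^2$ on $\R$, and $\CC,\CC',\CC''$ are bounded.
\item[\textbf{(A3)}] $\DD$ is of class $C^1$ on $\R$, $\DD'$ is bounded, and $c_0\,\mathrm{Id}\le\DD\le c_1\mathrm{Id}$ with $c_0>0$.
\item[\textbf{(A4)}] $f\in C^2(\R)$, and $f''$ is bounded.
\item[\textbf{(A5)}] $u^0\in H^2$, $v^0\in H^1$, $\ell\in L^2(Q)$, and $\chi^0\in H^2$ with $\nabla\chi^0\cdot\nu=0$ on $\Gamma$. The control space is $\C B:=L^2(0,T;H^{1/2}(\Gamma;\R^n))\cap H^1(0,T;L^2(\Gamma;\R^n))$.
\item[\textbf{(A6)}] If $n=3$, then $\DD$ is constant, $u^0\in W^{1,8}$, $\ell\in L^2(0,T;L^3)$, and $\C B$ is replaced by $\C B\cap L^\infty(\Sigma;\R^n)$.
\end{itemize}
We abbreviate $L^2(0,T;X)$ by $L^2(X)$, and so on, and put
\[
V:=H^1(\Omega),\qquad V_c:=V\cap C(\ol\Omega),\qquad\C V:=L^2(V),\qquad\C X:=H^1(0,T;V),
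\]
\[
\C U:=H^1(0,T;H^1(\Omega;\R^n))\cap H^2(0,T;H^1(\Omega;\R^n)^*).
\]
The subspace $\C U_0$ is defined by $u(0)=u_t(0)=0$. The Riesz map of $V$, and that of $\C V$, is denoted by $A$. Thus $A=\mathrm{Id}-\Delta$ with the natural boundary condition. We write $\wh w(t):=\int_0^tw$.

\medskip\noindent\textbf{Assumptions on the control problem}
\begin{itemize}\itemsep0pt
\item[\textbf{(O1)}] $J_0:\C U\times\C X\times\C B\to\R$ is Fr\'echet differentiable.
\item[\textbf{(O2)}] $\lambda_Q,\lambda_T\ge0$, $\chi_Q\in C(\ol Q)$ and $\chi_T\in C(\ol\Omega)$. If \eqref{sc} is imposed, then $\chi_{min}\in C(\ol\Omega)$ and $\chi_{min}<\chi^0$ on $\ol\Omega$.
\item[\textbf{(O3)}] $\C B_{adm}\subset\C B$ is nonempty and convex.
\end{itemize}

The stability result of \cite{FH15} requires $n\le2$ and constant $\DD$, and we shall need rough sources in \eqref{s2}. We therefore prove well-posedness here. For measurable $z:\Omega\to\R$ and $F\in H^1(\Omega;\R^n)^*$, let $w=R_zF$ solve
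\[
\int_\Omega w\cdot\ph+\DD(z)\e(w):\e(\ph)=\la F,\ph\ra\quad\text{for all }\ph\in H^1(\Omega;\R^n).
\]

\begin{lemma}\label{ell}
If $n\le2$, there is $r\in(2,4]$ such that $R_z:(W^{1,r'})^*\to W^{1,r}$ is bounded, uniformly in $z$. If $n=3$, this holds for $r=4$ and for $r=8$.
\end{lemma}

\begin{proof}
We use the perturbation argument of Meyers \cite{Me}. For a constant positive definite $\DD_0$ let $\Pi H:=\e(v)$, where $\int\DD_0\e(v):\e(\ph)=\int H:\e(\ph)$ for all $\ph\in H^1$. On a bounded $C^1$-domain, $\Pi$ is bounded on $L^r(\Omega;\R^{n\times n}_{\rm sym})$ for $2\le r<\infty$. See \cite[Section 6]{Sh}; for $n=1$ this is trivial.

Let $w=R_zF$. The functional $F-w$ vanishes on rigid motions. By Korn's inequality in $W^{1,r'}$ and the Hahn--Banach theorem it equals $\int H:\e(\cdot)$ with $\|H\|_{L^r}\le C\|F\|_{(W^{1,r'})^*}$. Hence
\[
\e(w)=\Pi\big(H+(\DD_0-\DD(z))\e(w)\big).
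\]
For $n=3$ take $\DD_0=\DD$. For $n\le2$ take $\DD_0=c_1\mathrm{Id}$. Then $\|\Pi\|_{L^2\to L^2}\le1/c_1$, and the Riesz--Thorin theorem gives $(c_1-c_0)\|\Pi\|_{L^r\to L^r}<1$ for $r>2$ close to $2$. The equation for $\e(w)$ is thus a contraction in both $L^2$ and $L^r$. In all cases $\|\e(w)\|_{L^r}\le C\|H\|_{L^r}$, and Korn's inequality concludes the proof.
\end{proof}

From now on $r$ is the exponent of the lemma if $n\le2$, and $r=8$ if $n=3$. Define $s$ by $1/s+1/r=1/2$, so that $1/s'=1/2+1/r$. Fix $\sigma\in(1,2)$ such that
\[
\sigma'>n,\qquad V\subset L^{\sigma'}(\Omega),\qquad W:=W^{1,\sigma}(\Omega)\subset L^{s_1}(\Omega)\quad\text{for some }s_1>s.
\]
Any $\sigma$ close to $2$ will do if $n\le2$, and $\sigma=10/7$ will do if $n=3$. Put $\C W:=L^2(W)$. Then $L^{s'}\subset W^*\subset V^*$. By the $L^p$-theory of the Neumann problem, $A$ is an isomorphism from $W^{1,\sigma'}\subset V_c$ onto $W^*$.

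For measurable $z:Q\to\R$ define
\[
\la\C E_zu,\ph\ra:=\int_0^T\la u_{tt},\ph\ra+\int_Q\big(\CC(z)\e(u)+\DD(z)\e(u_t)\big):\e(\ph),\qquad\ph\in L^2(H^1).
\]
The equation $\C E_zu=F$ is a coercive parabolic equation for $u_t$ with a bounded Volterra perturbation. For $F\in L^2((H^1)^*)$ and given initial values it has a unique solution in $\C U$, and
\begin{equation}\label{basic}
\|u\|_{\C U(0,t)}\le C\big(\|F\|_{L^2(0,t;(H^1)^*)}+\|u(0)\|_{H^1}+\|u_t(0)\|_{L^2}\big)
\end{equation}
with $C$ independent of $z$ and $t$. Let $U(z,b)$ be the solution with initial values $u^0,v^0$ and right-hand side $\la F_b,\ph\ra:=\int_Q\ell\cdot\ph+\int_\Sigma b\cdot\ph$.

\begin{lemma}\label{reg}
For $(z,b)$ in a bounded subset of $\C X\times\C B$, the function $u=U(z,b)$ satisfies
\begin{equation}\label{ureg}
\|u\|_{L^\infty(W^{1,r})}\le C\qquad\text{and, if }n\le2,\qquad\|u_t\|_{L^2(W^{1,r})}\le C.
\end{equation}
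\end{lemma}

\begin{proof}
Let $r_0:=\min\{r,4\}$, and suppose first that $z$ is Lipschitz continuous on $\ol Q$. Testing a Galerkin approximation with $u_{tt}$ gives
\begin{align*}
\|u_{tt}\|_{L^2}^2+N'={}&\int_\Omega z_t\big(\tfrac12\DD'(z)\e(u_t)+\CC'(z)\e(u)\big):\e(u_t)\\
&+\int_\Omega\CC(z)\e(u_t):\e(u_t)+\int_\Omega\ell\cdot u_{tt}-\int_\Gamma b_t\cdot u_t,
\end{align*}
where $N:=\int_\Omega(\frac12\DD(z)\e(u_t)+\CC(z)\e(u)):\e(u_t)-\int_\Gamma b\cdot u_t$. The energy estimate behind \eqref{basic} yields $N\ge c\|u_t\|_{H^1}^2-C$. Therefore
\begin{equation}\label{second}
\int_0^t\|u_{tt}\|_{L^2}^2+\|u_t(t)\|_{H^1}^2\le C+C\int_0^t\!\int_\Omega|z_t|\big(|\e(u)|+|\e(u_t)|\big)|\e(u_t)|.
\end{equation}
As for any linear coercive parabolic problem, the Galerkin velocities converge strongly in $L^2(H^1)$. Since $z_t$ is bounded, \eqref{second} holds for $u$ itself and a.e.\ $t$.

The equation can now be written as
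\[
u_t=R_{z(t)}\Big(F_b+u_t-u_{tt}-\int_\Omega\CC(z)\e(u):\e(\cdot)\Big).
\]
Regard $F_b+u_t-u_{tt}\in L^2((W^{1,r_0'})^*)$ as given. By Lemma~\ref{ell} this is a linear ordinary differential equation with bounded coefficients, both in $H^1$ and in $W^{1,r_0}$. Uniqueness in $H^1$ gives
\[
\|u\|_{H^1(0,t;W^{1,r_0})}^2\le C+C\int_0^t\|u_{tt}\|_{L^2}^2.
\]
The inner integral in \eqref{second} is at most $C\|z_t\|_V(\|u\|_{W^{1,r_0}}+\|u_t\|_{W^{1,r_0}})\|u_t\|_{H^1}$. So the right-hand side of \eqref{second} is bounded by
\[
C+\frac12\int_0^t\|u_{tt}\|_{L^2}^2+C\int_0^t\|z_t\|_V^2\|u_t\|_{H^1}^2.
\]
Gronwall's lemma bounds $u$ in $H^1(W^{1,r_0})\cap W^{1,\infty}(H^1)$ in terms of $\|z\|_{\C X}$ and $\|b\|_{\C B}$. For general $z\in\C X$ we approximate by Lipschitz functions, pass to the weak limit and use uniqueness. This settles the case $n\le2$.

For $n=3$ the tensor $\DD$ is constant, and integration in time gives
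\[
u(t)=R_0\Big(u(t)+v^0-u_t(t)+\int_\Omega\DD\e(u^0):\e(\cdot)+\wh F_b(t)-\int_0^t\!\int_\Omega\CC(z)\e(u):\e(\cdot)\Big).
\]
All terms in the bracket but the last are bounded in $L^\infty((W^{1,8/7})^*)$, by (A6) and because $u,u_t\in L^\infty(L^6)$. Solving this Volterra equation in $W^{1,8}$ and in $H^1$ proves \eqref{ureg}.
\end{proof}

Put $g(u,\chi):=\frac12\CC'(\chi)\e(u):\e(u)+f'(\chi)-\chi$. From \eqref{basic}, \eqref{ureg}, H\"older's inequality and $V\subset L^s$ we obtain
\begin{align}
\|U(z_1,b_1)-U(z_2,b_2)\|_{\C U(0,t)}&\le C\big(\|z_1-z_2\|_{C([0,t];V)}+\|b_1-b_2\|_{L^2(\Sigma)}\big),\label{lipU}\\
\|g(u_1,\chi_1)-g(u_2,\chi_2)\|_{L^{s'}}&\le C\big(\|u_1-u_2\|_{H^1}+\|\chi_1-\chi_2\|_V\big).\label{lipg}
\end{align}
The first estimate holds on bounded subsets of $\C X\times\C B$, the second for $u_1,u_2$ bounded in $W^{1,r}$.

We turn to the damage law. A pair $(v,\zeta)$ in $V\times V^*$ or in $\C V\times\C V^*$ is called \emph{complementary} if $v\le0$, $\zeta\ge0$ and $\la\zeta,v\ra=0$. Let $P$ be the metric projection of $V$ onto $\{v\le0\}$. Then $v=P\phi$ if and only if $(v,A(\phi-v))$ is complementary.

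\begin{lemma}[Localized maximum principle]\label{maxpr}
Let $(v_1,\zeta_1),(v_2,\zeta_2)\in V\times V^*$ be complementary and let $z:=v_1-v_2$. Let $\rho:\ol\Omega\to[0,1]$ be Lipschitz continuous, $\delta\ge0$, and let $\theta\in L^{s'}$ vanish a.e.\ on $\{|z|>\delta\}$. If $k\in V\cap L^\infty$ and
\[
A(\rho z-k)+\rho(\zeta_1-\zeta_2)=\rho\theta,
\]
then $\|\rho z\|_{L^\infty}\le\delta+2\|k\|_{L^\infty}$.
\end{lemma}

\begin{proof}
The function $\psi:=(\rho z-k-\|k\|_{L^\infty}-\delta)^+$ satisfies $0\le\psi\le(z-\delta)^+\le|v_2|$. Hence $\theta\psi=0$, $\la\zeta_2,\rho\psi\ra=0$ and $\la\zeta_1,\rho\psi\ra\ge0$. It follows that $\|\psi\|_V^2\le\la A(\rho z-k),\psi\ra\le0$. This bounds $\rho z$ from above, and exchanging the indices bounds it from below.
\end{proof}

In particular $\|P\phi_1-P\phi_2\|_{L^\infty}\le2\|\phi_1-\phi_2\|_{L^\infty}$. We also use the Lewy--Stampacchia inequality \cite[Chapter 4]{Tr}:
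\begin{equation}\label{LS}
0\le A(\phi-P\phi)\le(A\phi)^+\quad\text{if }A\phi\in L^{s'}.
\end{equation}
For such $\phi$ the function $P\phi$ is continuous. These $\phi$ are dense in $W^{1,\sigma'}$, hence in $C(\ol\Omega)$. Consequently $P$ is a Lipschitz map of $V_c$ into itself.

By a \emph{solution with data} $(b,d)\in\C B\times\C V^*$ we mean a triple $(u,\chi,\zeta)\in\C U\times\C X\times\C V^*$ with $\chi(0)=\chi^0$ and
\begin{equation}\label{state}
u=U(\chi,b),\qquad A(\chi_t+\chi)+g(u,\chi)+\zeta=d,\qquad(\chi_t,\zeta)\text{ complementary}.
\end{equation}
For $d=0$ this is the weak form of \eqref{s1}--\eqref{s5}. It is satisfied by the strong solutions of \cite{FH15}.

\begin{theorem}\label{wp}
The following holds, with constants that are uniform on bounded subsets of $\C B\times\C V^*$.
\begin{itemize}\itemsep0pt
\item[(i)] Problem \eqref{state} has exactly one solution. It satisfies \eqref{ureg}, and two solutions obey
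\[
\|u_1-u_2\|_{\C U}+\|\chi_1-\chi_2\|_{\C X}\le C\big(\|b_1-b_2\|_{L^2(\Sigma)}+\|d_1-d_2\|_{\C V^*}\big).
\]
\item[(ii)] If $d\in\C W^*$, then $\chi\in H^1(0,T;V_c)$. For two such solutions and a.e.\ $t$,
\[
\|\partial_t(\chi_1-\chi_2)(t)\|_{L^\infty}\le C\big(\|(d_1-d_2)(t)\|_{W^*}+\|d_1-d_2\|_{\C W^*}+\|b_1-b_2\|_{L^2(\Sigma)}\big).
\]
\item[(iii)] If $d=0$, then $\chi_t\in C(\ol Q)$ and $\zeta\in L^\infty(L^{s'})$.
\end{itemize}
\end{theorem}

\begin{proof}
To (i): Given $z\in\C X$, let $u=U(z,b)$ and solve
\begin{equation}\label{ode}
\chi_t=P\big(A^{-1}(d-g(u,\chi))-\chi\big),\qquad\chi(0)=\chi^0.
\end{equation}
By \eqref{ureg} and \eqref{lipg} this is a Lipschitz differential equation in $V$. Complementarity and the chain rule give
\[
\|\chi_t\|_V^2+\frac12\frac{d}{dt}\int_\Omega\big(|\nabla\chi|^2+\CC(\chi)\e(u):\e(u)\big)
=\la d,\chi_t\ra+\int_\Omega\big(\CC(\chi)\e(u):\e(u_t)-f'(\chi)\chi_t\big).
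\]
The terms containing $u$ are controlled by \eqref{basic} alone. Hence $\|\chi\|_{\C X}\le M$ with $M$ independent of $z$. The ball of radius $M$ in $\C X$ is closed in $C([0,T];V)$. On this ball \eqref{lipU}, \eqref{lipg} and Gronwall's lemma give
\[
\|\chi_1-\chi_2\|_{C([0,t];V)}\le C\int_0^t\|z_1-z_2\|_{C([0,t'];V)}\,dt'+C\|b_1-b_2\|_{L^2(\Sigma)}+C\|d_1-d_2\|_{\C V^*}.
\]
For fixed data, an iterate of $z\mapsto\chi$ is thus a contraction. Every solution is a fixed point and lies in the ball, which proves existence and uniqueness. The Lipschitz estimate follows from the last display with $z_i=\chi_i$, from \eqref{lipU} and from \eqref{ode}.

To (ii): Regard $g(u,\chi)\in L^\infty(L^{s'})$ as given. Then \eqref{ode} is a Lipschitz differential equation in $V_c$. The estimate follows from the $L^\infty$-estimate for $P$, from (i), \eqref{lipg} and Gronwall's lemma.

To (iii): By \eqref{lipg}, $g(u,\chi)$ is continuous in time with values in $L^{s'}$. Hence $\chi_t\in C([0,T];V_c)$. By \eqref{LS}, $\|AP\phi\|_{L^{s'}}\le2\|A\phi\|_{L^{s'}}$. The Picard iterates for \eqref{ode}, with $g$ given, are therefore bounded in the norm $\|A\cdot\|_{L^\infty(L^{s'})}$. So $A\chi$, $A\chi_t$ and $\zeta$ belong to $L^\infty(L^{s'})$.
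\end{proof}

\begin{remark}
The embedding $\C B\subset L^2(\Sigma)$ is compact. Suppose that $\C B_{adm}$ is bounded in $\C B$ and closed in $L^2(\Sigma)$, and that $J_0$ is continuous when $b$ is measured in $L^2(\Sigma)$. Then Theorem~\ref{wp} shows that (CP) has a solution as soon as it has a feasible point.
\end{remark}

Our last preparation concerns cones in $\C V$. The map $\phi\mapsto|\phi|$ preserves the norm of $\C V$ and is continuous in $L^2(Q)$. Hence all lattice operations are norm continuous in $\C V$. An \emph{ideal} is a subspace $Z\subset\C V$ which contains every $\psi\in\C V$ with $|\psi|\le|\phi|$ for some $\phi\in Z$. Truncation shows that the closure of an ideal is an ideal. An \emph{obstacle cone} is a set
\[
K(Z_1,Z_2):=\{\phi\in Z_2:\phi^+\in Z_1\}
\]
with closed ideals $Z_1\subset Z_2$. It is a closed convex cone. For such a cone $K$ let $K^\circ\subset\C V^*$ be the polar cone, $P_K$ the metric projection, and
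\[
\Lambda(K):=\{(w,\eta)\in K\times K^\circ:\la\eta,w\ra=0\}.
\]

\begin{lemma}\label{cone}
Let $K$ be an obstacle cone and $(w,\eta)\in\Lambda(K)$. Then the critical cone $K':=\ol{K-\R_+w}\cap\ker\eta$ is an obstacle cone, and $P_K$ is directionally differentiable at $w+A^{-1}\eta$ with derivative $P_{K'}$. For every $(\omega,\theta)\in\Lambda(K')$ there are points of $\Lambda(K)$ of the form $(w,\eta)+\tau(\omega,\theta)+o(\tau)$, $\tau\downarrow0$.
\end{lemma}

\begin{proof}
Let $K=K(Z_1,Z_2)$ and $K_w:=K-\R_+w$. The functional $\eta$ vanishes on $Z_1$ and is nonnegative on nonnegative elements of $Z_2$. Put
\begin{align*}
Z&:=\{\phi\in\C V:|\phi|\le z+c|w|\text{ for some }0\le z\in Z_1,\ c\ge0\},\\
Z_1'&:=\ol Z,\qquad Z_2':=\{\phi\in Z_2:\la\eta,|\phi|\ra=0\}.
\end{align*}
These are ideals, and $Z_1'\subset Z_2'$ because $|w|=2w^+-w$.

Every $\phi\in K_w$ has $\phi^+\in Z$. Thus $\phi\in K'$ implies $\phi^+\in Z_1'$ and $\la\eta,|\phi|\ra=\la\eta,2\phi^+-\phi\ra=0$. Hence $K'\subset K(Z_1',Z_2')$.

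If $|\phi|\le z+c|w|$, then $\phi+cw\le z+2cw^+\in Z_1$. So $Z\subset K_w\cap\ker\eta$. For $\phi\in K(Z_1',Z_2')$ we have $\phi^+\in\ol Z$ and $-\phi^-\in K\cap\ker\eta$. Altogether
\[
K'=K(Z_1',Z_2')=\ol{K_w\cap\ker\eta}.
\]
The theorem of Mignot and Haraux \cite{Mi,Ha} states that, in any Hilbert space, the identity $K'=\ol{K_w\cap\ker\eta}$ implies the asserted differentiability. For the last claim put $\phi_\tau:=w+A^{-1}\eta+\tau(\omega+A^{-1}\theta)$ and take $(P_K\phi_\tau,A(\phi_\tau-P_K\phi_\tau))$.
\end{proof}

\section{Analysis of the optimality system for \textbf{(CP)}}

In this section $b$ is a feasible control with state $(u,\chi,\zeta)$, and $\C T:=\R_+(\C B_{adm}-b)$, which is a convex cone. The derivatives of $J_0$ are taken at $(u,\chi,b)$. The set $Q_-:=\{\chi_t<0\}$ is relatively open in $\ol Q$. The compact set $E$ consists of those $x\in\ol\Omega$ for which at least one of the following holds:
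\begin{itemize}\itemsep0pt
\item $\lambda_Q>0$ and $|\chi-\chi_Q|$ attains its maximum at $(x,t)$ for some $t$;
\item $\lambda_T>0$ and $|\chi(T)-\chi_T|$ attains its maximum at $x$;
\item \eqref{sc} is imposed and $\chi(x,T)=\chi_{min}(x)$.
\end{itemize}
With the convention $\operatorname{dist}(x,\emptyset)=\infty$ we put, for $j\ge1$,
\[
E_j:=\{x\in\Omega:\operatorname{dist}(x,E)<1/j\},\qquad\kappa_j(x):=\min\{1,(j\operatorname{dist}(x,E)-1)^+\}.
\]
Finally, $\C V_E$ is the space of those $\psi\in\C V$ which vanish on $E_j\times(0,T)$ for some $j$.

\subsection{Directional differentiability and the linearized problem}

The cone $\{v\in\C V:v\le0\}=K(\{0\},\C V)$ is an obstacle cone, and its projection is $P$, applied at a.e.\ time. By the proof of Lemma~\ref{cone}, its critical cone at $(\chi_t,\zeta)$ is $\C K=K(Z_1,Z_2)$ with
\[
Z_1=\ol{\{\phi\in\C V:|\phi|\le c|\chi_t|\text{ for some }c\}},\qquad Z_2=\{\phi\in\C V:\zeta\phi=0\text{ a.e.}\}.
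\]
Write $\C E:=\C E_\chi$ and
\[
a:=\tfrac12\CC''(\chi)\e(u):\e(u)+f''(\chi)-1,\qquad B:=\CC'(\chi)\e(u),\qquad\Theta:=B+\DD'(\chi)\e(u_t).
\]
For $(w,h)\in\C V\times\C B$ let $\dot u=\dot u(w,h)\in\C U_0$ solve
\begin{equation}\label{linu}
\la\C E\dot u,\ph\ra+\int_Q\wh w\,\Theta:\e(\ph)=\int_\Sigma h\cdot\ph\quad\text{for all }\ph\in L^2(H^1).
\end{equation}
We define bounded linear maps $\C G,\C N$ and functionals $j_1,j_2$ by
\[
a\wh w+B:\e(\dot u)=\C Gw+\C Nh,\qquad J_0'(\dot u,\wh w,h)=j_1(w)+j_2(h),
\]
and we set $\C Aw:=A(w+\wh w)+\C Gw$. As in \eqref{lipU} and \eqref{lipg}, $\C Nh\in L^\infty(L^{s'})$ and
\begin{equation}\label{volt}
\|\C Gw(t)\|_{L^{s'}}\le C\int_0^t\|w\|_V.
\end{equation}

\begin{proposition}[Linearization]\label{lin}
\mbox{}
\begin{itemize}\itemsep0pt
\item[(i)] For $d\in\C V^*$ the problem
\begin{equation}\label{linvi}
\C Aw+\eta=d,\qquad(w,\eta)\in\Lambda(\C K),
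\end{equation}
has a unique solution. The map $d\mapsto w=:w(d)$ is Lipschitz continuous from $\C V^*$ to $\C V$.
\item[(ii)] Let $(h,d)\in\C B\times\C V^*$ and $w:=w(d-\C Nh)$. Let $(u_\tau,\chi_\tau,\zeta_\tau)$ be the solution with data $(b+\tau h,\tau d)$. Then, as $\tau\downarrow0$,
\[
\frac1\tau\big(u_\tau-u,\ \chi_\tau-\chi,\ g(u_\tau,\chi_\tau)-g(u,\chi)\big)\to\big(\dot u(w,h),\ \wh w,\ \C Gw+\C Nh\big)
\]
strongly in $\C U\times\C X\times\C W^*$.
\end{itemize}
\end{proposition}

\begin{proof}
To (i): Let $Lw:=\wh w+A^{-1}\C Gw$. By \eqref{volt}, $L$ has norm at most $1/2$ for the equivalent norm $\|w\|_k:=\|e^{-kt}w\|_{\C V}$ if $k$ is large. The map $P$ acts at each time separately, so it is nonexpansive for $\|\cdot\|_k$. The same is then true of its directional derivative $P_{\C K}$. Problem \eqref{linvi} reads $w=P_{\C K}(A^{-1}d-Lw)$, and the contraction principle applies.

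To (ii): By Theorem~\ref{wp}, $w_\tau:=\partial_t(\chi_\tau-\chi)/\tau$ and $\dot u_\tau:=(u_\tau-u)/\tau$ are bounded in $\C V$ and $\C U$. Denote by $[F]_\tau$ the mean value of a function $F$ on the segment from $\chi$ to $\chi_\tau$. Then $\dot u_\tau$ solves \eqref{linu} with $w_\tau$ in place of $w$ and with
\[
\Theta_\tau:=[\CC']_\tau\e(u_\tau)+[\DD']_\tau\e(\partial_tu_\tau)
\]
in place of $\Theta$. The difference quotient of $g$ equals $a_\tau\wh w_\tau+B_\tau:\e(\dot u_\tau)$, where
\[
a_\tau:=\tfrac12[\CC'']_\tau\e(u):\e(u)+[f'']_\tau-1,\qquad B_\tau:=\tfrac12\CC'(\chi_\tau)\e(u_\tau+u).
\]
By dominated convergence, $a_\tau\to a$ in $L^2(L^{r/2})$ and $(\Theta_\tau,B_\tau)\to(\Theta,B)$ in $L^2(Q)$. By \eqref{ureg} and interpolation, the latter convergence holds in $L^2(L^{r_1})$, where $1/r_1+1/s_1=1/2$ and hence $r_1<r$. Moreover, $\wh w_\tau$ is bounded in $L^\infty(L^{s_1})$, $\e(\dot u_\tau)$ is bounded in $L^\infty(L^2)$, and $L^{s_1'}\subset W^*$. Therefore
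\[
\dot u_\tau=\dot u(w_\tau,h)+o(1)\text{ in }\C U,\qquad
a_\tau\wh w_\tau+B_\tau:\e(\dot u_\tau)=\C Gw_\tau+\C Nh+o(1)\text{ in }\C W^*.
\]
With $\phi:=\chi_t+A^{-1}\zeta$, equation \eqref{ode} becomes
\[
w_\tau=\tau^{-1}\Big(P\big(\phi+\tau(A^{-1}(d-\C Nh)-Lw_\tau+o(1))\big)-P\phi\Big).
\]
If $w_\tau$ is replaced by $w$ on the right-hand side, that side tends to $w$ by Lemma~\ref{cone}. Hence $\|w_\tau-w\|_k\le\frac12\|w_\tau-w\|_k+o(1)$, and (ii) follows.
\end{proof}

The convergence in (ii) is too weak to differentiate $J_\infty$. We work with an upper derivative instead. For $(\alpha,\phi)\in\R\times C(\ol Q)$ put
\[
\Xi(\alpha,\phi):=\max\Big\{\alpha+J_\infty(\phi)-J_\infty(\chi),\ \max_{\ol\Omega}\big(\chi_{min}-\phi(T)\big)\Big\}.
\]
The second entry is omitted if \eqref{sc} is absent. The function $\Xi$ is convex and Lipschitz continuous, and $\Xi(0,\chi)=0$. Its directional derivative and subdifferential at $(0,\chi)$ are denoted by $\Xi'$ and $\partial\Xi$. For each $j$, and for arguments close enough to $(0,\chi)$, the relevant maxima are attained in $\ol{E_j}\times[0,T]$. For such arguments
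\begin{equation}\label{local}
|\Xi(\alpha,\phi_1)-\Xi(\alpha,\phi_2)|\le C\sup_{E_j\times(0,T)}|\phi_1-\phi_2|.
\end{equation}
For $(\alpha,d)\in\R\times\C W^*$ let $\chi_\tau$ belong to the data $(b,\tau d)$, and define
\[
\beta(\alpha,d):=\limsup_{\tau\downarrow0}\frac{\Xi(\tau\alpha,\chi_\tau)}{\tau},\qquad
\Phi(\alpha,d):=\beta\big(\alpha+j_1(w(d)),d\big).
\]
By Theorem~\ref{wp}(ii), $\chi_\tau-\chi=O(\tau)$ in $C(\ol Q)$. So $\beta$ is finite, and it is $1$-Lipschitz in $\alpha$.

\begin{proposition}[Comparison of costs]\label{comp}
Let $\alpha,\alpha'\in\R$, $d_1,d_2\in\C W^*$ and $z:=w(d_1)-w(d_2)$.
\begin{itemize}\itemsep0pt
\item[(i)] $|\beta(\alpha,d_1)-\beta(\alpha,d_2)|\le C\|A^{-1}(d_1-d_2)\|_{L^2(V_c)}$.
\item[(ii)] If $d_1-d_2=e_0+\kappa_je_1$ with $e_0,e_1\in\C W^*$, then
\[
|\beta(\alpha,d_1)-\beta(\alpha,d_2)|\le C_j\big(\|e_0-\C Gz\|_{\C W^*}+\|z\|_{L^2(H^1(E_j))}\big).
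\]
\item[(iii)] If $d_1-d_2=\vartheta\zeta$ with $\vartheta\in L^\infty(Q)$, then $z=0$ and $\beta(\alpha,d_1)=\beta(\alpha,d_2)$.
\item[(iv)] If $d_1-d_2=\C A\omega$ with $\omega\in C^1(\ol Q)$ and $\operatorname{supp}\omega\subset Q_-$, then $z=\omega$ and
\[
\beta(\alpha+\alpha',d_1)\le\beta(\alpha,d_2)+\Xi'(\alpha',\wh\omega).
\]
\item[(v)] If $b$ is a local minimizer of (CP) in $\C B$, then
\begin{equation}\label{Bst}
\Phi(j_2(h),-\C Nh)\ge0\quad\text{for all }h\in\C T.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
Let $(u^i_\tau,\chi^i_\tau,\zeta^i_\tau)$ belong to the data $(b+\tau h_i,\tau d_i)$, where $h_1=h_2=0$ except in (v). Put $z_\tau:=\partial_t(\chi^1_\tau-\chi^2_\tau)/\tau$ and $y_\tau:=z_\tau+\wh z_\tau$. By Proposition~\ref{lin}, $z_\tau$ converges in $\C V$ to $z=w(d_1-\C Nh_1)-w(d_2-\C Nh_2)$, and
\[
Ay_\tau+\tau^{-1}(\zeta^1_\tau-\zeta^2_\tau)=:F_\tau\to F:=d_1-d_2-\C Gz-\C N(h_1-h_2)\quad\text{in }\C W^*.
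\]
For Lipschitz continuous $\rho:\ol\Omega\to[0,1]$, the commutator $[A,\rho]y:=A(\rho y)-\rho Ay$ is given by
\[
\la[A,\rho]y,\psi\ra=\int_\Omega y\nabla\rho\cdot\nabla\psi-\psi\nabla\rho\cdot\nabla y.
\]
It maps $V$ boundedly into $W^*$, because $V\subset L^{\sigma'}$ and $W\subset L^2$. Let $\theta_\tau\in L^2(L^{s'})$ vanish on $\{|z_\tau|>\delta\}$. At a.e.\ time we apply Lemma~\ref{maxpr} to the pairs $\tau^{-1}(\partial_t\chi^i_\tau,\zeta^i_\tau)$, with
\[
k:=A^{-1}\big(\rho(F_\tau-\theta_\tau)+[A,\rho]y_\tau\big)-\rho\wh z_\tau.
\]
The same cut-off appears on both sides of the resulting inequality. Gronwall's lemma therefore gives
\begin{equation}\label{master}
\|\rho\wh z_\tau\|_{C(\ol Q)}\le C\Big(\delta+\big\|A^{-1}\big(\rho(F_\tau-\theta_\tau)\big)\big\|_{L^2(L^\infty)}+\|[A,\rho]y_\tau\|_{\C W^*}\Big).
\end{equation}
Unless stated otherwise we take $\rho=1$, $\delta=0$ and $\theta_\tau=0$.

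To (i): Use \eqref{master}, the Lipschitz continuity of $\Xi$ and $\|\C Gz\|_{\C W^*}\le C\|d_1-d_2\|_{\C V^*}$.

To (ii): Take $\rho=1-\kappa_{4j}$. Then $\rho=1$ on $E_{4j}$ and $\rho F=\rho(e_0-\C Gz)$. The commutator does not change if $y_\tau$ is replaced by $(1-\kappa_{2j})y_\tau$, so its norm is at most $C_j\|z_\tau\|_{L^2(H^1(E_j))}$. Now let $\tau\downarrow0$ and use \eqref{local} on $E_{4j}$.

To (iii): The functional $\vartheta\zeta$ vanishes on $Z_2\supset\C K$. It can thus be absorbed into $\eta$ in \eqref{linvi}, which gives $z=0$ and $F=\vartheta\zeta$. Take $\delta>0$ and $\theta_\tau:=\vartheta\zeta\,1_{\{|z_\tau|\le\delta\}}$. Since $z_\tau\to0$ in measure, $F_\tau-\theta_\tau\to0$ in $\C W^*$. So $\limsup\|\wh z_\tau\|_{C(\ol Q)}\le C\delta$ for every $\delta>0$.

To (iv): We have $\omega\in Z_1$. Adding $(\omega,0)$ therefore preserves $\Lambda(\C K)$, and $z=\omega$. By (i) and density we may assume $d_2\in L^\infty(W^*)$. Then $\partial_t\chi^2_\tau\to\chi_t$ in $L^\infty(Q)$ by Theorem~\ref{wp}(ii). For small $\tau$ it follows that $\tau|\omega|\le|\partial_t\chi^2_\tau|$, so $(\partial_t\chi^2_\tau+\tau\omega,\zeta^2_\tau)$ is complementary.

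We derive \eqref{master} with this pair as the second one. This replaces $z_\tau$ by $z_\tau-\omega$ and $F_\tau$ by $F_\tau-A(\omega+\wh\omega)$, which tends to $0$ in $\C W^*$. Hence
\[
\chi^1_\tau=\chi^2_\tau+\tau\wh\omega+o(\tau)\quad\text{in }C(\ol Q).
\]
It remains to note that convexity and continuity imply $\limsup\tau^{-1}(\Xi(x_\tau+\tau x')-\Xi(x_\tau))\le\Xi'(x')$ whenever $x_\tau\to(0,\chi)$.

To (v): Take $(h_1,d_1)=(h,0)$ and $(h_2,d_2)=(0,-\C Nh)$. Then $z=0$ and $F=0$, so $\chi^1_\tau-\chi^2_\tau=o(\tau)$ in $C(\ol Q)$. For small $\tau$ the control $b+\tau h$ lies in $\C B_{adm}$, and it either violates \eqref{sc} or costs at least as much as $b$. In both cases
\[
\Xi\big(J_0(u^1_\tau,\chi^1_\tau,b+\tau h)-J_0(u,\chi,b),\ \chi^1_\tau\big)\ge0.
\]
By Proposition~\ref{lin} the first argument equals $\tau\big(j_1(w(-\C Nh))+j_2(h)\big)+o(\tau)$.
\end{proof}

\subsection{The adjoint problem}

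We call $(\lambda,m,p,q,\mu)$ a \emph{multiplier} at $b$ if the following four conditions hold.
\begin{itemize}
\item[\textbf{(M1)}] \textit{Regularity.} We have $p\in L^2(H^1(\Omega;\R^n))$, $\mu\in L^2(V_c)^*$, and $q\in\C W$ with $\kappa_jq\in\C V$ for all $j$.
\item[\textbf{(M2)}] \textit{Cost and state constraint.} We have $\lambda\in[0,1]$, $(\lambda,q)\ne0$ and
\[
m=\lambda m_\infty-(1-\lambda)\,\varpi\otimes\delta_T.
\]
Here $m_\infty\in C(\ol Q)^*$ is a subgradient of $J_\infty$ at $\chi$, and $\varpi$ is a probability measure on $\{\chi(T)=\chi_{min}\}$. If this set is empty or \eqref{sc} is absent, then $\lambda=1$ and the last term is dropped.
\item[\textbf{(M3)}] \textit{Adjoint system.} For all $\ph\in\C U_0$ and all $\psi\in H^1(0,T;W^{1,\sigma'})$ with $\psi(0)=0$,
\begin{align}
&\la\C E\ph,p\ra+\int_Qq\,\CC'(\chi)\e(u):\e(\ph)=\lambda\la\partial_uJ_0,\ph\ra,\label{adj1}\\
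&\int_Qq\psi_t+\nabla q\cdot\nabla(\psi_t+\psi)+\big(\tfrac12\CC''(\chi)\e(u):\e(u)+f''(\chi)\big)q\psi\notag\\
&\qquad+\int_Q\psi\big(\CC'(\chi)\e(u)+\DD'(\chi)\e(u_t)\big):\e(p)+\la\mu,\psi_t\ra=\lambda\la\partial_\chi J_0,\psi\ra+\int_{\ol Q}\psi\,dm.\label{adj2}
\end{align}
\item[\textbf{(M4)}] \textit{Variational inequality and complementarity.}
\begin{align}
&\int_\Sigma p\cdot(\tilde b-b)+\lambda\la\partial_bJ_0,\tilde b-b\ra\ge0\quad\text{for all }\tilde b\in\C B_{adm},\label{VI}\\
&q\zeta=0\text{ a.e.\ in }Q,\qquad\la\mu,\omega\ra=0\text{ for all }\omega\in C^1(\ol Q)\text{ with }\operatorname{supp}\omega\subset Q_-.\label{weak}
\end{align}
\end{itemize}
The measure $m$ is supported in $E\times[0,T]$. By (M1) and \eqref{adj2}, each functional $\kappa_j\mu$ is thus continuous for the norm of $\C V$. In this way $\mu$ acts on $\C V_E$. In particular $q\in\C V$ and $\mu\in\C V^*$ if $E=\emptyset$.

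A reduced form of these conditions is convenient. The operator $\C E:\C U_0\to L^2((H^1)^*)$ is an isomorphism, and $qB\in L^2(Q)$. So \eqref{adj1} determines $p$ uniquely from $(\lambda,q)$. Testing it with $\dot u(w,h)$ and using \eqref{linu}, we find
\[
\lambda\big(j_1(w)+j_2(h)\big)-\la\C Gw+\C Nh,q\ra
=\int_\Sigma p\cdot h+\lambda\la\partial_bJ_0,h\ra+\lambda\la\partial_\chi J_0,\wh w\ra-\int_Q\wh w\big(\Theta:\e(p)+aq\big).
\]
Take first $h=0$ and then $w=0$. Given \eqref{adj1}, conditions \eqref{adj2} and \eqref{VI} turn out to be equivalent to
\begin{align}
\la\mu,w\ra&=\lambda j_1(w)+\la m,\wh w\ra-\la\C Aw,q\ra&&\text{for }w\in L^2(W^{1,\sigma'}),\label{red1}\\
\la\C Nh,q\ra&\le\lambda j_2(h)&&\text{for }h\in\C T.\label{red2}
\end{align}

We now build the space of perturbations. By Propositions~\ref{lin}(i) and \ref{comp}(ii) there are constants $L_j\ge1$ such that
\[
\|\kappa_je\|_{\C V^*}+|\beta(\alpha,d+\kappa_je)-\beta(\alpha,d)|\le L_j\|e\|_{\C V^*}\quad\text{for all }\alpha\in\R\text{ and }d,e\in\C W^*.
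\]
Let $\C Y$ be the completion of $\C W^*$ for the norm given by
\[
\|d\|_{\C Y}^2:=\inf\Big\{\|e_0\|_{\C W^*}^2+\sum_{j\ge1}4^jL_j^2\|e_j\|_{\C V^*}^2:\ d=e_0+\sum_{j\ge1}\kappa_je_j\Big\},
\]
where the sums are finite and all $e_j$ lie in $\C W^*$. Three properties follow from the definition.
\begin{itemize}\itemsep0pt
\item The dual $\C Y^*$ consists of those $q\in\C W$ for which $\|q\|_{\C W}^2+\sum_j4^{-j}L_j^{-2}\|\kappa_jq\|_{\C V}^2$ is finite. It is a closed subspace of an $\ell^2$-sum of reflexive spaces. Hence $\C Y$ is reflexive.
\item The inclusion $\C W^*\subset\C V^*$ extends to a bounded map $\iota:\C Y\to\C V^*$, which need not be injective. We write $w(d)$ for $w(\iota d)$. Multiplication by $\kappa_j$ extends to a bounded map $\C V^*\to\C Y$.
\item The functions $\beta$ and $\Phi$ extend to Lipschitz functions on $\R\times\C Y$. By continuity, the assertions (i)--(iv) of Proposition~\ref{comp} remain valid for $d_2\in\C Y$ and the same increments $d_1-d_2$. In (ii) we may also take $e_1\in\C V^*$.
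\end{itemize}

Assume \eqref{Bst} and define the value function
\[
\Psi(\alpha,d):=\inf_{h\in\C T}\Phi\big(\alpha+j_2(h),\,d-\C Nh\big),\qquad(\alpha,d)\in\R\times\C Y.
\]
Then $\Psi(0)=0$. So $\Psi$ is finite and Lipschitz continuous, and $\Psi\le\Phi$. Let $\C D\subset\R\times\C Y^*$ be the set of all Fr\'echet subgradients of $\Psi$, taken at arbitrary points. Thus $x^*\in\C D$ means that, for some $\bar x$,
\[
\Psi(\bar x+x')\ge\Psi(\bar x)+\la x^*,x'\ra-o(\|x'\|).
\]
The set $\C D$ is bounded. We use the approximate mean value theorem \cite[Theorem 3.49]{Mo}. It implies that, for a Lipschitz function $\Psi$ on a reflexive space, $\Psi(x_2)-\Psi(x_1)\le\sup_{x^*\in\C D}\la x^*,x_2-x_1\ra$. Consequently
\begin{equation}\label{mvt}
\C D\ne\emptyset\qquad\text{and}\qquad\inf_{(\lambda,q)\in\C D}\la d,q\ra\le\Phi(0,d)\quad\text{for all }d\in\C Y.
\end{equation}

\begin{proposition}[Existence of adjoint states]\label{adj}
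Assume \eqref{Bst}. Every $(\lambda,q)$ in the closed convex hull of $\C D$ can be completed to a multiplier.
\end{proposition}

\begin{proof}
Suppose that $\Psi(x+\tau x')\le\Psi(x)+\tau c$ for all $x$ and all $\tau>0$. Then $\la(\lambda,q),x'\ra\le c$ on $\C D$, and hence on its closed convex hull. Any such inequality for $\Phi$ is inherited by $\Psi$. We apply this to four kinds of directions.

The direction $x'=(-j_2(h),\C Nh)$, $h\in\C T$, admits $c=0$ because $\C T+\C T\subset\C T$. This gives \eqref{red2}.

The direction $x'=(0,\vartheta\zeta)$ admits $c=0$ by Proposition~\ref{comp}(iii). Taking $\vartheta=\operatorname{sign}q$ gives $q\zeta=0$.

For $x'=(\alpha'-j_1(\omega),\C A\omega)$, with $\omega$ as in \eqref{weak}, Proposition~\ref{comp}(iv) gives
\[
\lambda\alpha'-\lambda j_1(\omega)+\la\C A\omega,q\ra\le\Xi'(\alpha',\wh\omega).
\]
The left-hand side is linear in $(\alpha',\wh\omega)$. By the Hahn--Banach theorem it extends to a functional on $\R\times C(\ol Q)$ dominated by $\Xi'$. The extension is an element $(\lambda,m)$ of $\partial\Xi$. The formula for the subdifferential of a maximum gives the form of $m$ in (M2). Define $p$ by \eqref{adj1} and $\mu$ by \eqref{red1}. Then (M3) and (M4) hold.

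For $x'=(0,Aw)$ with $w\in L^2(W^{1,\sigma'})$, Proposition~\ref{comp}(i) gives $|\la Aw,q\ra|\le C\|w\|_{L^2(V_c)}$. So $\mu$ extends continuously to $L^2(V_c)$, and (M1) holds.

Suppose finally that $\lambda=0$ and $q=0$. Then $\mu=-\varpi\otimes dt$ by \eqref{red1}, and \eqref{weak} shows that $Q_-$ is a null set for this measure. But $\int_0^T\chi_t(x,t)\,dt=\chi_{min}(x)-\chi^0(x)<0$ for every $x\in\operatorname{supp}\varpi$. This contradicts Fubini's theorem.
\end{proof}

\subsection{Sign conditions and the optimality system}

The condition of M-stationarity outside $E$ reads
\begin{equation}\label{M}
\la\mu,\psi\ra\ge0\qquad\text{for all }\psi\in\C V_E\text{ with }-|q|\le\psi\le q^+\text{ a.e.\ in }Q.
\end{equation}
It says that, outside $E$, the multiplier $\mu$ vanishes where $q>0$ and is nonpositive where $q<0$. Test functions may be multiplied by indicator functions of time, so the condition is local in time. The choice $\psi=\rho q$ gives the C-stationarity condition $\la\mu,\rho q\ra\ge0$ for every Lipschitz function $\rho:\ol Q\to[0,1]$ which vanishes near $E\times[0,T]$.

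\begin{proposition}[Sign condition]\label{sign}
Assume \eqref{Bst}. Every multiplier with $(\lambda,q)\in\C D$ satisfies \eqref{M}.
\end{proposition}

\begin{proof}
Let $x^*=(\lambda,q)$ be a Fr\'echet subgradient of $\Psi$ at $\bar x$, and let $\delta>0$.

\step1{$x^*$ is an approximate subgradient of $\Phi$}
Choose $R>0$ such that $\Psi(\bar x+x')\ge\Psi(\bar x)+\la x^*,x'\ra-\delta R$ for $\|x'\|\le R$. Choose $h\in\C T$ such that $x_1:=\bar x+(j_2(h),-\C Nh)$ satisfies $\Phi(x_1)\le\Psi(\bar x)+\delta R$. Then
\[
\Phi(x_1+x')\ge\Psi(\bar x+x')\ge\Phi(x_1)+\la x^*,x'\ra-2\delta R\quad\text{for }\|x'\|\le R.
\]
Apply Ekeland's principle to $\Phi-x^*$ on the closed ball of radius $R$ about $x_1$. It yields a point $x_\delta=(\alpha,d)$ with $\|x_\delta-x_1\|\le R/2$ and
\begin{equation}\label{eke}
\Phi(x_\delta+x')\ge\Phi(x_\delta)+\la x^*,x'\ra-4\delta\|x'\|\quad\text{for }\|x'\|\le R/2.
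\end{equation}
The point $x_\delta$ depends on $\delta$, but $x^*$ does not. Let $(w,\eta)\in\Lambda(\C K)$ solve \eqref{linvi} with right-hand side $\iota d$, and let $K_\delta$ be the critical cone of $\C K$ at $(w,\eta)$.

\step2{variations which leave the cost unchanged to first order}
Fix $i\ge1$ and put $j:=3i$. Let $(\omega,\theta)\in\Lambda(K_\delta)$ with $\omega\in\kappa_i\C V$ and $\theta\in\kappa_i\C V^*$. Define
\[
e:=\C G\omega+\kappa_j\big(A(\omega+\wh\omega)+\theta\big)\in\C Y.
\]
Since $\kappa_j=1$ near the support of $\kappa_i$, we have $\iota e=\C A\omega+\theta$. Lemma~\ref{cone} provides points $(w,\eta)+\tau(\omega,\theta)+o(\tau)$ of $\Lambda(\C K)$. They solve \eqref{linvi} with right-hand side $\iota(d+\tau e)+o(\tau)$. By Proposition~\ref{lin}(i),
\[
z:=w(d+\tau e)-w(d)=\tau\omega+o(\tau)\quad\text{in }\C V.
\]
We apply Proposition~\ref{comp}(ii) with $e_0=\tau\C G\omega$. Both terms on its right-hand side are $o(\tau)$, the second because $\omega=0$ on $E_j$. Hence, for $x':=(-j_1(\omega),e)$,
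\[
\Phi(x_\delta+\tau x')=\beta\big(\alpha+j_1(w)+o(\tau),\,d+\tau e\big)=\Phi(x_\delta)+o(\tau).
\]
Now \eqref{eke} gives $\la x^*,x'\ra\le4\delta\|x'\|$. Formula \eqref{red1} extends to $\omega$, and its term with $m$ vanishes. We obtain
\begin{equation}\label{approx}
\la\mu,\omega\ra-\la\theta,\kappa_jq\ra\ge-C_i\,\delta\big(\|\omega\|_{\C V}+\|\theta\|_{\C V^*}\big),
\end{equation}
where $C_i$ does not depend on $\delta$.

\step3{the limit $\delta\downarrow0$}
By Lemma~\ref{cone}, $K_\delta$ is an obstacle cone. So $K_\delta$, and with it $K_\delta^\circ$, is invariant under multiplication by $\kappa_i$. Inserting $(\kappa_i\omega,0)$ and $(0,\kappa_i\theta)$ into \eqref{approx} and enlarging $C_i$, we get
\begin{align}
\la\mu,\kappa_i\omega\ra&\ge-C_i\delta\|\omega\|_{\C V}&&\text{for }\omega\in K_\delta,\label{ap1}\\
\la\theta,\kappa_iq\ra&\le C_i\delta\|\theta\|_{\C V^*}&&\text{for }\theta\in K_\delta^\circ.\label{ap2}
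\end{align}
Let $q_\delta:=P_{K_\delta}(\kappa_iq)$. The choice $\theta=A(\kappa_iq-q_\delta)$ in \eqref{ap2} gives $\|\kappa_iq-q_\delta\|_{\C V}\le C_i\delta$.

Let $\psi$ be as in \eqref{M}, and take $i$ so large that $\psi=0$ where $\kappa_i\ne1$. Then $-|\kappa_iq|\le\psi\le(\kappa_iq)^+$. Define
\[
\psi_\delta:=\min\big\{\max\{\psi,-|q_\delta|\},\,q_\delta^+\big\}.
\]
We have $|\psi_\delta|\le|q_\delta|$ and $\psi_\delta^+\le q_\delta^+$, so $\psi_\delta\in K_\delta$. Continuity of the lattice operations gives $\psi_\delta\to\psi$ in $\C V$. Taking $\omega=\psi_\delta$ in \eqref{ap1} and letting $\delta\downarrow0$ proves \eqref{M}.
\end{proof}

We can now collect the results.

\begin{theorem}\label{main}
Assume (A1)--(A6) and (O1)--(O3).
\begin{itemize}
\item[(i)] Every local minimizer $b$ of (CP) has a multiplier $(\lambda,m,p,q,\mu)$, in the sense of (M1)--(M4), which satisfies the M-stationarity condition \eqref{M} outside $E$.
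\item[(ii)] Every local minimizer also has a multiplier, possibly a different one, with $q\le0$ a.e.\ on the whole set $\{\chi_t=0\}$.
\item[(iii)] Let $\lambda_Q=\lambda_T=0$ and let \eqref{sc} be absent, so that $E=\emptyset$, $\lambda=1$ and $m=0$. For $b\in\C B_{adm}$ let $\C M(b)$ be the set of multipliers satisfying \eqref{M}. Then $b$ is Bouligand stationary, that is, the reduced cost has a nonnegative derivative in every direction $h\in\C T$, if and only if $\C M(b)\ne\emptyset$ and
\begin{equation}\label{nogap}
\sup_{\C M(b)}\big(\la\mu,w\ra-\la\eta,q\ra\big)\ge0\quad\text{for all }(w,\eta)\in\Lambda(\C K).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
To (i): Proposition~\ref{comp}(v) gives \eqref{Bst}, and $\C D\ne\emptyset$ by \eqref{mvt}. Apply Propositions~\ref{adj} and \ref{sign} to any element of $\C D$.

To (ii): Consider the convex cone of all $\theta\in L^\infty(Q)$ with $\theta\ge0$ and $\theta\chi_t=0$. For the data $(b,\tau\theta)$ the solution is $(u,\chi,\zeta+\tau\theta)$, so $\Phi(0,\theta)=0$. By \eqref{mvt}, $\inf_{\C D}\int_Q\theta q\le0$. The closed convex hull of $\C D$ is weakly compact. By the minimax theorem it contains a pair $(\lambda,q)$ with $\int_Q\theta q\le0$ for all these $\theta$. Proposition~\ref{adj} completes it to a multiplier.

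To (iii): Here $\C Y=\C V^*$ and $\Phi(\alpha,d)=\alpha+j_1(w(d))$. By Proposition~\ref{lin}, the directional derivative of the reduced cost is $j_1(w(-\C Nh))+j_2(h)$. So Bouligand stationarity is exactly \eqref{Bst}. For $(w,\eta)\in\Lambda(\C K)$, $d:=\C Aw+\eta$ and any multiplier, \eqref{red1} gives
\[
\la\mu,w\ra-\la\eta,q\ra=\Phi(0,d)-\la d,q\ra.
\]
If \eqref{Bst} holds, then \eqref{nogap} follows from \eqref{mvt} and Propositions~\ref{adj} and \ref{sign}. Conversely, let $h\in\C T$ and let $(w,\eta)$ solve \eqref{linvi} for $d=-\C Nh$. By \eqref{red2} the last expression is at most $j_1(w)+j_2(h)$. Hence \eqref{nogap} implies \eqref{Bst}.
\end{proof}

\begin{remark}[Strong stationarity]\label{example}
In the setting of (iii), a multiplier is \emph{strongly stationary} if $q\in\C K$ and $-\mu\in\C K^\circ$. By \eqref{nogap}, this holds at a local minimizer whenever $\C M(b)$ has only one element. In general there is no such multiplier.

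To see this, let $n=1$, $f=0$, $\ell=u^0=v^0=0$, $\chi^0=1$, $0\in\C B_{adm}$ and
\[
J_0=\tfrac12\|\chi(T)\|_{L^2}^2+\tfrac{\lambda_\Sigma}2\|b\|_{L^2(\Sigma)}^2.
\]
Testing \eqref{s2} with $\chi_t$ and using $L^1\subset V^*$ gives $\|\chi_t\|_V\le\|\chi-1\|_V+C\|\e(u)\|_{L^2}^2$. By \eqref{basic}, $\|\chi(T)-1\|_V\le C\|b\|_{L^2(\Sigma)}^2$ for all $b$. So $b=0$, with state $(0,1,0)$, is a global minimizer if $\lambda_\Sigma$ is large.

At this point $\C K=\{v\le0\}$, and strong stationarity means $q\le0$ and $\mu\le0$. But \eqref{adj2} with $\psi=t$ gives $\int_Qq+\la\mu,1\ra=|Q|>0$.

For every measurable $\vartheta:(0,T)\to[0,1]$, the choice $(p,q,\mu)=(0,\vartheta,1-\vartheta)$ gives a multiplier with $q\mu\ge0$. It satisfies \eqref{M} if and only if $\vartheta\in\{0,1\}$ a.e. Thus \eqref{M} is a strictly stronger condition on multipliers than the C-stationarity condition, and $\C M(b)$ is not weakly closed.
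\end{remark}

\begin{remark}[The regularized law]
Replace \eqref{s3} by $\zeta=\xi(\chi_t)$, where $\xi\in C^1(\R)$ is nondecreasing and Lipschitz continuous with $\xi(0)=0$. Then $P\phi$ is to be read as the solution $v$ of $Av+\xi(v)=A\phi$. This map is nonexpansive on $V$ and Lipschitz continuous on $V_c$. By dominated convergence it is G\^ateaux differentiable on $\C V$. The proof of Lemma~\ref{maxpr} needs only $\la\zeta_1-\zeta_2,\rho\psi\ra\ge0$, which holds by monotonicity.

Hence Theorem~\ref{wp} and Proposition~\ref{lin} carry over, with $\eta=\xi'(\chi_t)w$ in \eqref{linvi}. So do parts (i), (ii) and (v) of Proposition~\ref{comp}. Part (iv) holds for all $\omega\in C^1(\ol Q)$, with $\C A\omega+\xi'(\chi_t)\omega$ in place of $\C A\omega$, because
\[
\xi(\partial_t\chi^2_\tau+\tau\omega)-\xi(\partial_t\chi^2_\tau)=\tau\xi'(\chi_t)\omega+o(\tau)\quad\text{in }L^2(Q).
\]
The proof of Proposition~\ref{adj} then yields \eqref{adj1}--\eqref{VI} with $\mu=\xi'(\chi_t)q$. For the data and the cost of \cite{FH16}, this is the optimality system obtained there.
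\end{remark}

\section{Conclusion and open problems}

Theorem~\ref{main} gives first-order conditions for the irreversible model with maximum-norm costs and, for $n\le2$, with damage-dependent viscosity. For differentiable costs without state constraint, part (iii) shows that no first-order information is lost. The following questions remain open.
\begin{itemize}
\item \textit{Signs on $E$.} We do not know whether a form of \eqref{M} holds across $E$, where $q$ need not have finite energy. If $E=\ol\Omega$, condition \eqref{M} is void, and the theorem provides only (M1)--(M4) and the sign in part (ii).
\item \textit{Normality.} If \eqref{sc} is active, we obtain $(\lambda,q)\ne0$. We give no condition on the data which ensures $\lambda>0$.
\item \textit{Damage-dependent viscosity in three dimensions.} The exponent supplied by Meyers' argument is in general too small for Lemma~\ref{reg}.
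\end{itemize}

\end{document}
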